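# Cooperative Secret Key Generation from Partially Leaked Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients holding overlapping subsets of independent, equally long messages wish to agree on a secret key by unrestricted public discussion. The eavesdropper has obtained $w$ of the messages, and the clients do not know which. We introduce a combinatorial parameter $\sigma_w$, which extends the inherent connectivity of a hypergraph, and prove that it bounds the key rate of every protocol, including nonlinear and interactive ones.

When each message has two holders, this bound determines the capacity up to a factor depending only on $w$. Precisely, if the network has edge connectivity $\lambda>w\ge1$, then vector-linear protocols attain rate $\Omega\big((1-w/\lambda)\,\sigma_w/\log(4w)\big)$. For $w=1$ the bound is exact for every message distribution. For the complete graph on $n$ clients and $1\le w\le n-2$, the capacity is $(n-1-w)/2$ up to a factor $(n-2)/(n-1)$. When $w$ and the number of holders per message are bounded, the capacity of a sequence of networks tends to zero if and only if $\sigma_w$ does.

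## I. Introduction

This paper asks how much secret key a group of clients can extract from shared messages when an unknown subset of those messages is already in the hands of the eavesdropper.

Without leakage the answer is known. Csiszár and Narayan [2] related secret key (SK) capacity to communication for omniscience, and Chan and Zheng [3] expressed it as a minimum over partitions of the clients. In the cooperative data exchange model, Courtade and Halford [1] showed that $\tau$ keys can be generated exactly when the hypergraph of messages is *inherently $\tau$-connected*, and they determined how many linear transmissions this takes. Chan [5] later found the asymptotic tradeoff between key and discussion rates. If each message has two holders, which is the pairwise independent network (PIN) model, packing spanning trees attains capacity [4].

These results extend to a *known* set of leaked messages, which can simply be deleted [5]. The loss of a preloaded message may go undetected, however, and then one key must be safe against every possible leak. For two clients this is the wiretap channel of type II [6]. For more clients, two bounds are immediate. Privacy amplification, as in secure network coding [7], gives up one key per leaked message. In the other direction, the clients can do no better than if they were told what had leaked.

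Neither bound gives the right order of magnitude. We will see that the second is too large by a factor $n-1$ on a cycle of $n$ clients. On the complete graph with $n/2$ leaks the first gives nothing, although the capacity is about $n/4$.

Unknown wiretap sets have been studied in several neighboring settings. Parter and Yogev [8] use cycle covers to protect communication between adjacent nodes. Ando *et al.* [9] compare key relay with secure network coding, and Sayyari and Langberg [10] disseminate keys past eavesdropping nodes under connectivity hypotheses. We know of no earlier result that gives the group key capacity of an arbitrary PIN with $w$ unknown leaks to within a factor independent of the network.

### Our Contributions

We prove an upper bound in which the clients are arranged on a tree and a *different* leak is charged to each link of the tree. Although only one leak occurs, all of these charges can be made at once (Theorem 1).

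Our main result is that, for a PIN, such trees are the only obstruction, up to a factor $O(w\log(4w))$. The factor improves to $O(\log(4w))$ when $w$ is at most $0.99$ times the edge connectivity (Theorem 3). In particular, nonlinear and interactive protocols gain at most this factor over vector-linear ones.

We also solve the case of one leak for all hypergraphs (Theorem 2), give a polynomial lower bound when messages have boundedly many holders (Theorem 4), and find the capacity of the complete graph to within half a key (Theorem 5).

Section II sets up the model. Section III proves the upper bound and treats a single leak. Section IV constructs protocols for several leaks, and Section V lists what remains open.

## II. System Model and Preliminaries

Logarithms are to base 2. We write $H(\cdot)$ for entropy and $I(\cdot\,;\cdot)$ for mutual information.

### A. System Model

A *network* is a connected hypergraph $G=(\mathcal V,\mathcal E)$, possibly with repeated edges, whose $n\ge2$ vertices are the clients. Each $e\in\mathcal E$ carries a message $X_e$ known to the clients in $e$, which we call its *holders*. The messages are independent and uniform on a common finite alphabet, with entropy $\ell>0$ each. We identify a message with its edge, and write $X_W=(X_e:e\in W)$.

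A client may also have independent, finite-valued private randomness. We write $Z_v$ for all the initial data of client $v$.

The network is a *graph* if every message has exactly two holders. Parallel edges are allowed. The edge connectivity $\lambda$ is the least number of messages whose deletion disconnects $G$.

### B. Transmission Protocols for Secret Keys

A protocol has finitely many rounds. In each, a prescribed client broadcasts an arbitrary function of its data and the previous transmissions. Let $\mathbf F$ be the transcript. A *leak* is a set $W\subseteq\mathcal E$ with $|W|\le w$.

A rate $r$ is *achievable* if, for every $\epsilon>0$, there are a message alphabet, a protocol and a finite-valued random variable $K$ such that

$$
H(K\mid Z_v,\mathbf F)\le\epsilon\ell\quad\text{for every client }v,\qquad
H(K\mid X_W,\mathbf F)\ge(r-\epsilon)\ell\quad\text{for every leak }W. \tag{1}
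$$

The capacity $\mathsf C_w$ is the supremum of the achievable rates. By Fano's inequality, (1) covers the usual definitions with vanishing error and weak secrecy.

All our constructions satisfy a stronger requirement. They split messages into symbols of a finite field $\mathbb F$ and are linear in these symbols and any private randomness, that is, *vector-linear*. Their keys are *perfect*: uniform, recovered by every client with probability one, and independent of $(X_W,\mathbf F)$ for each leak $W$.

### C. Keys from Omniscience

For a partition $\mathscr P$ of $\mathcal V$, let $r(e;\mathscr P)$ be the number of parts containing a holder of $e$. The *strength* of $G$ is

$$
s=\min_{|\mathscr P|\ge2}\ \frac{\sum_e\big(r(e;\mathscr P)-1\big)}{|\mathscr P|-1}. \tag{2}
$$

We use two known facts, for an integer $\tau\ge1$.

- A network is inherently $\tau$-connected iff $s\ge\tau$. In that case, if each message is one symbol of $\mathbb F$ and $|\mathbb F|>n$, every client can learn every message from at most $|\mathcal E|-\tau$ linear transmissions [1, Theorems 1 and 9, Lemma 5].
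- A graph has $\tau$ edge-disjoint spanning trees iff $s\ge\tau$. In particular, edge connectivity $2\tau$ suffices [11], [12].

The following is the standard privacy amplification bound.

**Lemma 1.** *We have $\mathsf C_w\ge s-w$. If $s\ge\tau+w$ and each message is one symbol of a sufficiently large field, then a linear protocol generates a perfect key of $\tau$ symbols.*

*Proof.* For the second claim, attain omniscience with at most $|\mathcal E|-\tau-w$ transmissions. For each leak $W$, these transmissions and $X_W$ span a space $U_W$ of linear forms of dimension at most $|\mathcal E|-\tau$. Choose $\tau$ forms successively so that, for every $W$, each lies outside the span of $U_W$ and the earlier choices. This is possible when $|\mathbb F|$ exceeds the number of leaks. The chosen forms are a perfect key.

For the first claim, split each message into $L$ symbols, where $Ls$ is an integer. The strength becomes $Ls$, and at most $Lw$ symbols leak. ∎

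## III. An Upper Bound for All Protocols

**Definition 1.** A *leak tree* consists of a partition of the clients into $p\ge2$ nonempty parts, a tree on these parts, and a leak $W_f$ labeling each link $f$ of the tree.

For a message $e$, consider the forest on all $p$ parts formed by the links $f$ with $e\in W_f$. Let $\kappa_e$ be the number of its components that contain a holder of $e$. The *cost* of the leak tree is $\sum_e(\kappa_e-1)$, and

$$
\sigma_w=\min_{\text{leak trees}}\ \frac{\sum_e(\kappa_e-1)}{p-1}.
$$

Thus a message costs nothing iff it belongs to the label of every link that separates two of its holders. Empty labels recover (2), so $\sigma_w\le\sigma_0=s$. Giving every link the same label $W$ recovers the bound for clients who are told that $W$ has leaked. Also, $\sigma_w=0$ iff $w\ge\lambda$. Leak trees are related to the tree-cut decompositions of Wollan [13].

**Theorem 1.** *For every network and every $w\ge0$, we have $\mathsf C_w\le\sigma_w$.*

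**Theorem 2.** *For every network, $\mathsf C_1=\sigma_1=s-1$. If each message is one symbol of a sufficiently large field, then a key of $\tau\ge1$ symbols that is perfect against one leaked message can be generated iff the network is inherently $(\tau+1)$-connected.*

**Remark 1.** For graphs, $\sigma_w$ has a simpler form. Call two clients equivalent if more than $w$ edge-disjoint paths join them, and let $p_w$ count the equivalence classes. Then

$$
\sigma_w=\min_{A\subseteq\mathcal E:\ p_w(G-A)\ge2}\ \frac{|A|}{p_w(G-A)-1}.
$$

Given a leak tree, take $A=\{e:\kappa_e=2\}$. Clients in different parts are then inequivalent in $G-A$. Conversely, given $A$, take a Gomory–Hu tree [14] of $G-A$, contract its links of weight greater than $w$, and label each remaining link by its cut in $G-A$.

### A. Proof of Theorem 1

We exhibit a quantity that no transmission can increase. This method is standard in key agreement (see [15]). The new ingredient is the choice of the quantity.

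Fix a leak tree. For each $e$, delete $e$ from the labels in those components of its forest that contain no holder of $e$. This changes no $\kappa_e$.

For a part $i$, let $Y_i$ consist of the data of its clients, together with $X_{W_f}$ for every link $f$ incident with $i$. Let $Y$ be the data of all clients. For a random variable $U$, define

$$
\Phi(U)=\sum_iH(Y_i\mid U)-\sum_fH(X_{W_f}\mid U)-H(Y\mid U).
$$

*Initial value.* The parts $i$ for which $Y_i$ includes $X_e$, and the links whose labels include $e$, form a forest with $\kappa_e$ components. Hence $X_e$ contributes $(\kappa_e-1)\ell$. Private randomness contributes zero. By independence,

$$
\Phi(\emptyset)=\ell\sum_e(\kappa_e-1). \tag{3}
$$

*Monotonicity.* Root the tree at any part $o$. For $i\ne o$, let $i^-$ be its parent, and let $W_i$ label the link between them. Since $Y_i$ includes $X_{W_i}$,

$$
\Phi(U)=\sum_{i\ne o}H(Y_i\mid X_{W_i},U)-H(Y\mid Y_o,U). \tag{4}
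$$

Let $U$ be the transcript so far, and choose $o$ to contain the next speaker. The next transmission is a function of $(Y_o,U)$. Appending it to $U$ leaves the last term of (4) unchanged and cannot increase the others. Therefore $\Phi(\mathbf F)\le\Phi(\emptyset)$.

*Final value.* Apply the chain rule in an order that places parents before children. This gives

$$
H(Y\mid Y_o,\mathbf F)\le\sum_{i\ne o}H(Y_i\mid Y_{i^-},\mathbf F).
$$

Since $Y_{i^-}$ also includes $X_{W_i}$, equations (4) and (1) yield

$$
\begin{aligned}
\Phi(\mathbf F)&\ge\sum_{i\ne o}I(Y_i;Y_{i^-}\mid X_{W_i},\mathbf F)\\
&\ge\sum_{i\ne o}\Big[H(K\mid X_{W_i},\mathbf F)-H(K\mid Y_i,\mathbf F)-H(K\mid Y_{i^-},\mathbf F)\Big]\\
&\ge(p-1)(r-3\epsilon)\ell.
\end{aligned}
$$

Compare with (3) and let $\epsilon\to0$. ∎

### B. Proof of Theorem 2

Take a partition $\mathscr P$ attaining (2). Since $G$ is connected, there is a tree on the parts in which the two ends of each link hold a common message. Label each link with one such message.

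If $e$ labels $j$ links, then $\kappa_e=r(e;\mathscr P)-j$. There are $|\mathscr P|-1$ links in all, so $\sigma_1\le s-1$. Both assertions now follow from Theorem 1 and Lemma 1. ∎

**Example 1.** Place $n\ge3$ clients on a ring, with $b$ messages shared by each consecutive pair. For $b\le w<2b$,

$$
\mathsf C_w=\frac{2b-w}{n-1}.
$$

For the upper bound, use the path $1,2,\dots,n$ as a leak tree. Label each link with its own $b$ messages and a fixed set of $w-b$ messages shared by clients $n$ and $1$. The cost is $2b-w$.

For the lower bound, two consecutive clients are joined by $2b$ edge-disjoint paths. They relay one symbol along each path by one-time pads, and extract $2b-w$ secret symbols as in [6]. Do this for each of the $n-1$ links of the path, using a fraction $1/(n-1)$ of every message each time. Then pass a common key along the path.

For $b=w=1$ the capacity is $1/(n-1)$, whereas clients who knew the leak could generate a whole key.

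## IV. Generating Keys Against Several Leaks

We now show that a large value of $\sigma_w$ guarantees a large key, even when Lemma 1 gives nothing.

**Theorem 3.** *If the network is a graph and $1\le w<\lambda$, then*

$$
\frac{1-w/\lambda}{380\log(4w)}\,\sigma_w\ \le\ \mathsf C_w\ \le\ \sigma_w .
$$

Since $1-w/\lambda\ge1/(w+1)$, the two sides differ by a factor of at most $380(w+1)\log(4w)$ on every graph. For $w\ge\lambda$ we have $\mathsf C_w=\sigma_w=0$.

**Theorem 4.** *Suppose that $w\ge1$ and every message has at most $t$ holders, where $t\ge2$. Then $\mathsf C_w\ge\gamma^{(t-1)w}$, where*

$$
\gamma=\frac{\sigma_w}{8\sigma_w+72\,t(t-1)^2\,w\log(4w)}. \tag{5}
$$

*Hence, for fixed $t$ and $w$, a sequence of networks has $\mathsf C_w\to0$ iff $\sigma_w\to0$.*

**Theorem 5.** *If each pair of clients shares exactly one message, held by no other client, and $1\le w\le n-2$, then*

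$$
\frac{n-2}{n-1}\cdot\frac{n-1-w}{2}\ \le\ \mathsf C_w\ \le\ \frac{n-1-w}{2}.
$$

In all three theorems, vector-linear protocols with perfect keys attain the lower bound or approach it arbitrarily closely.

### A. Proof of Theorems 3 and 4

Form a multigraph on the clients with one edge for each message $e$ and each two-element set of holders of $e$. We call these edges *pairs*, and write $e(g)$ for the message of a pair $g$. If $G$ is a graph, pairs and messages are the same thing.

In this subsection, a spanning tree is a spanning tree of this multigraph. It *uses* $e$ if it contains a pair of $e$. A leak $W$ *hits* $g$ if $e(g)\in W$, and it *misses* a set of pairs if it hits none of them.

Our protocols rest on tree packings of which a substantial part survives every leak. The analogous notion for flows goes back to [16].

**Lemma 2.** *Let $a,b>0$. Suppose that for every random leak $W$ there is a random spanning tree, independent of $W$, which uses each message with probability at most $a$ and is missed by $W$ with probability at least $b$. Then $\mathsf C_w\ge b/a$.*

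*Proof.* The tree distributions obeying the usage bound form a polytope. By the minimax theorem, one of them is missed by every fixed leak with probability at least $b$. Fix $0<\epsilon<b$. Rational approximation gives a list of $N$ trees such that each message is used by at most $(a+\epsilon)N$ of them, and each leak misses at least $k=\lceil(b-\epsilon)N\rceil$.

Split each message into $\lfloor(a+\epsilon)N\rfloor$ symbols of a field with at least $N$ elements. Give each tree its own symbol from each message it uses.

For each tree, proceed as in [1, Lemma 4]. Order its symbols so that each after the first shares a holder with an earlier one, and have that holder broadcast their difference. Every client recovers the first symbol, which is independent of the differences.

This gives $N$ common symbols. Multiply them by a $k\times N$ Vandermonde matrix with distinct nodes. For any leak, at least $k$ of the common symbols are jointly uniform given the eavesdropper's view and the other common symbols. Any $k$ columns of the matrix are independent, so the output is a perfect key. Let $\epsilon\to0$. ∎

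The next lemma is the heart of the argument. A few randomly added pairs let us remove from a tree one pair that the leak is going to hit. If this were rarely possible, the failure would exhibit a cheap leak tree.

**Lemma 3.** *Assume the hypotheses of Theorem 4, and put $\rho=1/(t(t-1)w)$. Let $T$ be a spanning tree, $W$ a random leak, and $h$ the number of pairs of $T$ hit by $W$. There is a random spanning tree $T'$, independent of $W$, such that:*

1. *each pair outside $T$ belongs to $T'$ with probability at most $\rho$;*
2. *with probability at least $\gamma$, the leak $W$ hits at most $\max(h-1,0)$ pairs of $T'$.*

*Proof.* Order the pairs of $T$. When $h\ge1$, let $f(W)$ be the first one hit by $W$. For a set $R$ of pairs outside $T$, define weights

$$
\omega_f(R)=\Pr\big[h\ge1,\ f(W)=f,\ W\text{ misses }R\big]\qquad(f\in T),
$$

and give every other pair weight zero. Let $T(R)$ be a minimum-weight spanning tree of $T\cup R$, and let $\Gamma(R)$ be the total weight of $T\setminus T(R)$.

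Choose $R$ independently of $W$, including each pair outside $T$ independently with probability $\rho$. Set $T'=T(R)$. The first assertion is clear.

A leak hits at most $\binom t2w$ pairs, so every fixed leak misses $R$ with probability at least $1/2$. Thus

$$
\mathbb E\sum_f\omega_f(R)\ge\tfrac12\Pr[h\ge1], \tag{6}
$$

and the event in the second assertion has probability at least $\mathbb E\Gamma+\frac12\Pr[h=0]$. Since $\gamma\le1/2$, it remains to prove that $\mathbb E\Gamma\ge\gamma\Pr[h\ge1]$.

*Step 1: The value of one more pair.* For $S\subseteq T$, let $\psi(S)$ be the largest number of elements of $S$ whose deletion leaves $T\cup R$ connected. The function $\psi$ is nondecreasing. Writing $c(\cdot)$ for the number of components,

$$
\psi(S)=|S|+1-c\big((T\cup R)\setminus S\big)=c(T\setminus S)-c\big((T\cup R)\setminus S\big). \tag{7}
$$

Put $S_{>u}=\{f:\omega_f(R)>u\}$. By Kruskal's algorithm,

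$$
\Gamma(R)=\int_0^\infty\psi(S_{>u})\,du. \tag{8}
$$

For a pair $g\notin T$, define

$$
y_g=\min_Q\ \max_{f\in Q}\ \omega_f(R\cup\{g\}),
$$

where $Q$ ranges over the paths in $(T\cup R)\setminus\{g\}$ that join the ends of $g$.

If $g\in R$ and $0\le u<y_g$, then $g$ is a bridge of $(T\cup R)\setminus S_{>u}$. By (7), at most $\psi(S_{>u})$ elements of $R$ are such bridges. Integrating gives $\sum_{g\in R}y_g\le\Gamma(R)$.

Now $y_g$ depends only on $R\setminus\{g\}$, so it is independent of the event $g\in R$. Therefore

$$
\mathbb E\sum_{g\notin T}y_g\le\mathbb E\Gamma/\rho. \tag{9}
$$

This last step follows the backwards analysis of random sampling for minimum spanning trees [17].

*Step 2: Building a leak tree.* Fix $R$ and drop it from the notation. For a message $e$, let $\bar y_e$ be the maximum of $y_g$ over its pairs outside $T$, or zero if it has none. For $f$ with $\omega_f>0$, put

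$$
z_{fe}=\Pr\big[e\in W\mid h\ge1,\ f(W)=f,\ W\text{ misses }R\big],\qquad B_f=\{e:z_{fe}>1/2\}.
$$

Then $\sum_ez_{fe}\le w$, so $|B_f|\le2w$. Also $z_{f,e(f)}=1$, and

$$
\omega_f(R\cup\{g\})=\omega_f\,\big(1-z_{f,e(g)}\big)\qquad(g\notin T). \tag{10}
$$

Fix $\theta>0$, and let $S=S(\theta)=\{f:\theta<\omega_f\le2\theta\}$. Choose $S_0\subseteq S$ of size $\psi(S)$ whose deletion leaves $T\cup R$ connected. By (7), the pairs in $S_1=S\setminus S_0$ form a tree on the components of $(T\cup R)\setminus S$. We regard these components as parts, and the pairs of $S_1$ as links.

Set aside the messages in

$$
A_0=\bigcup_{f\in S_0}B_f\ \cup\ \{e:\bar y_e\ge\theta/8\}.
$$

For a link $f\in S_1$, let $D_f$ be the set of messages outside $A_0$ that have holders on both sides of $f$. We claim that

$$
1-z_{fe}\le\bar y_e/\theta\qquad(e\in D_f). \tag{11}
$$

To see this, take a pair $g$ of $e$ with ends on opposite sides of $f$. The only pairs of $T\cup R$ that can cross this cut are $f$ and elements of $S_0$.

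- Suppose $g\in T\cup R$. If $g$ were in $S_0$, we would have $e\in B_g\subseteq A_0$. Hence $g=f$ and $z_{fe}=1$.
- Suppose $g\notin T\cup R$, and let $Q$ be a path attaining $y_g$. By (10), every $f'\in Q\cap S$ satisfies $1-z_{f'e}\le\bar y_e/\theta<1/8$. Thus $e\in B_{f'}$, which forces $f'\notin S_0$. So $Q$ must cross the cut through $f$, and (11) follows on taking $f'=f$.

By (11) we have $D_f\subseteq B_f$, so $|D_f|\le2w$. The excess $\beta_f=|D_f|-w$ satisfies

$$
\beta_f\le\sum_{e\in D_f}(1-z_{fe})\le\sum_{e\in D_f}\bar y_e/\theta. \tag{12}
$$

We remove this excess by sampling. Enlarge $A_0$ to a random set $A$ by adding each $e\notin A_0$ with $\bar y_e\ge\theta/(4w)$ independently, with probability $8\bar y_e/\theta<1$.

Suppose $\beta_f\ge1$. Messages with $\bar y_e<\theta/(4w)$ contribute at most $1/2$ to the right side of (12). So $|A\cap D_f|$ has mean $\mu\ge8(\beta_f-\frac12)\ge4\beta_f$ and variance at most $\mu$. By Chebyshev's inequality, it is less than $\beta_f$ with probability at most $16/(9\mu)<1/2$. Consequently, for every link $f$, we have $|D_f\setminus A|\le w$ with probability at least $1/2$.

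Keep the links for which this holds, label each with $D_f\setminus A$, and contract the others. Messages outside $A$ now cost nothing, and each message in $A$ costs at most $t-1$. Put $\sigma'=\sigma_w/(t-1)$. By Definition 1, $|A|$ is at least $\sigma'$ times the number of links kept. This is trivially true if none is kept. Averaging over $A$ gives

$$
\frac{\sigma'}2\big(|S|-\psi(S)\big)\le2w\,\psi(S)+\sum_e\phi(\bar y_e/\theta), \tag{13}
$$

where $\phi(x)=1$ for $x\ge1/8$, $\phi(x)=8x$ for $1/(4w)\le x<1/8$, and $\phi(x)=0$ otherwise.

*Step 3: Summing over scales.* Let $\theta$ run over all integer powers of two. We have

$$
\sum_\theta\theta\,|S(\theta)|\ge\tfrac12\sum_f\omega_f,\qquad
\sum_\theta\theta\,\psi(S(\theta))\le2\Gamma,\qquad
\sum_\theta\theta\,\phi(y/\theta)\le8y\log(4w).
$$

The first inequality is immediate. The second follows from (8), because $S(\theta)\subseteq S_{>u}$ for $u\in[\theta/2,\theta]$. In the third, the terms with $\theta\le8y$ sum to at most $16y$. There are at most $\log w$ further nonzero terms, each equal to $8y$.

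Multiplying (13) by $\theta$ and summing, we obtain

$$
\frac{\sigma'}4\sum_f\omega_f\le(\sigma'+4w)\,\Gamma+8\log(4w)\sum_{g\notin T}y_g .
$$

Average over $R$ and use (6) and (9). Since $4w\le\log(4w)/\rho$,

$$
\frac{\sigma'}8\Pr[h\ge1]\le\Big(\sigma'+\frac{9\log(4w)}{\rho}\Big)\,\mathbb E\Gamma .
$$

By (5), this says that $\mathbb E\Gamma\ge\gamma\Pr[h\ge1]$. ∎

*Proof of Theorem 3.* The upper bound is Theorem 1. If $s\ge2w$, Lemma 1 gives $\mathsf C_w\ge s/2\ge\sigma_w/2$. So assume $\sigma_w\le s<2w$. With $t=2$, equation (5) then gives

$$
\gamma\ge\frac{\sigma_w}{152\,w\log(4w)}.
$$

Doubling every edge of $G$ produces a graph with $\lambda$ edge-disjoint spanning trees. A uniform choice among them is a random spanning tree $T$ of $G$ containing each edge with probability at most $2/\lambda$.

Let $W$ be any random leak, independent of $T$. Then $\mathbb E|T\cap W|\le2w/\lambda$, and Markov's inequality gives

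$$
\Pr\big[|T\cap W|\le1\big]\ge1-w/\lambda.
$$

For each value of $T$, apply Lemma 3 to the conditional law of $W$ given $|T\cap W|\le1$. If that event has probability zero, take $T'=T$. The construction uses only the law of $W$, so $T'$ can be drawn independently of $W$.

The tree $T'$ is missed by $W$ with probability at least $(1-w/\lambda)\gamma$. It contains each edge with probability at most $2/\lambda+1/(2w)\le5/(2w)$. By Lemma 2,

$$
\mathsf C_w\ge\frac{2w}5\Big(1-\frac w\lambda\Big)\gamma\ge\frac{1-w/\lambda}{380\log(4w)}\,\sigma_w.\qquad∎
$$

*Proof of Theorem 4.* We may assume $\gamma>0$. We show by induction on $j$ that, if a random leak always hits at most $j$ pairs of some fixed spanning tree, then it misses some fixed spanning tree with probability at least $\gamma^j$.

The case $j=0$ is trivial. For $j\ge1$, Lemma 3 and averaging give a fixed tree in which the leak hits at most $j-1$ pairs with probability at least $\gamma$. Apply the induction hypothesis to the law of the leak conditioned on that event.

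A spanning tree contains at most $t-1$ pairs of any one message, so we may start with $j=(t-1)w$. Lemma 2 with $a=1$ proves the bound. The last assertion follows from this bound and Theorem 1. ∎

**Example 2.** Suppose a graph has $\lambda>w$, and more than $2w$ edges leave every set of between $j$ and $n-j$ clients. We claim that $\sigma_w\ge1/(10j)$.

Consider a leak tree with $p$ parts and $L$ leaves, and let $A=\{e:\kappa_e=2\}$. Every leaf part meets an edge of $A$, because $\lambda>w$. This settles the case $p<2j$.

Suppose $p\ge2j$. At least $p-2L$ parts have degree two, and they lie on at most $2L$ paths. They therefore contain at least $p/j-4L$ disjoint runs of $j$ consecutive parts. More than $2w$ edges leave each run, so each run meets an edge of $A$. Hence $2|A|\ge\max(L,\,p/j-4L)\ge p/(5j)$, which proves the claim.

By Theorem 3, any family of 3-edge-connected cubic expanders has capacity bounded away from zero against two leaks. For these graphs $s\le2$, so Lemma 1 gives no key.

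### B. Proof of Theorem 5

For the upper bound, use a star as the leak tree. Its center consists of $w$ clients, and each of the other $n-w$ clients is a leaf. Label the link of a leaf with the $w$ messages it shares with the center. The cost is $\binom{n-w}2$, so $\sigma_w\le(n-1-w)/2$.

For the lower bound, put $k=n-1-w$. Let $\mathbb F$ be a large field, and fix pairwise independent column vectors $a_1,\dots,a_n\in\mathbb F^2$. We first give each client one projection of a matrix about which the eavesdropper knows nothing. The use of client-specific projections is reminiscent of Blom's scheme [18], although here there is no dealer.

*Stage 1.* Each client $v$ draws a uniform row vector $Y_v\in\mathbb F^2$. It sends $Y_va_u$ to each client $u\ne v$, using one symbol of their shared message as a one-time pad. This consumes two symbols of every message. For column vectors $m_1,\dots,m_n\in\mathbb F^k$ to be chosen, let

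$$
M=\sum_vm_vY_v\in\mathbb F^{k\times2}.
$$

Client $u$ can compute $Ma_u$.

Given a leak $W$ and the transcript, the vectors $Y_v$ are independent. Each $Y_v$ is uniform on a coset of

$$
N_v=\{y:\ ya_u=0\text{ for all }u\text{ with }uv\in W\}.
$$

Thus $M$ is uniform and independent of the eavesdropper's view provided that the map

$$
\bigoplus_vN_v\longrightarrow\mathbb F^{k\times2},\qquad(y_v)\longmapsto\sum_vm_vy_v \tag{14}
$$

is onto.

Call a set of clients *full* if its spaces $N_v$ sum to $\mathbb F^2$. We claim that there are $k$ disjoint full sets. The graph $(\mathcal V,W)$ has at most $w$ edges, so at least $n-w$ of its components are trees.

An isolated vertex is full. A leaf $v$ with neighbor $u$ has $N_v=a_u^\perp$, so two leaves with different neighbors form a full set. The only tree components not yet covered are stars with at least two leaves. If there are $j\ge2$ of these, pair the first leaf of each with the second leaf of the next, cyclically, to obtain $j$ full sets. If there is exactly one, discard it. This leaves at least $n-w-1=k$ disjoint full sets, as claimed.

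Let $m_v$ be the $i$th unit vector on the $i$th full set, and zero outside these sets. Then (14) is onto. Hence, for each $W$, some maximal minor of (14) is a nonzero polynomial of degree $2k$ in the entries of the $m_v$. For $\mathbb F$ large enough, one choice of the $m_v$ makes all these polynomials nonzero. Fix such a choice.

*Stage 2.* Run Stage 1 independently $n-1$ times. Regroup the rows of the resulting matrices into $k$ matrices of size $(n-1)\times2$. For every leak, these are jointly uniform and independent of the eavesdropper's view.

Fix row vectors $b_1,\dots,b_n\in\mathbb F^{n-1}$, any $n-1$ of which form a basis. For each of the $k$ matrices $P$, client $v$ broadcasts $b_vPa_v$.

A client $u$ knows $Pa_u$. For every $v\ne u$ it now has both $b_vPa_u$ and $b_vPa_v$, and hence $b_vP$. It therefore recovers $P$. Only $n$ linear forms in the $2(n-1)$ entries of $P$ have been made public. Any $n-2$ forms that are independent modulo these give a perfect key.

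In total, $k(n-2)$ key symbols are obtained from $2(n-1)$ symbols of each message. This is the stated rate. ∎

## V. Concluding Remarks

When the leaked messages are unknown, the partitions that govern SK capacity must be replaced by leak trees. The resulting bound holds for all protocols. It is exact for one leak, nearly exact for complete graphs, and tight on every graph up to a factor depending only on the number of leaks.

Three questions remain. First, we do not know the best possible dependence on $w$ in Theorem 3, or whether the factor $1-w/\lambda$ can be removed. Second, for $w\ge2$ and messages with more than two holders, we have not shown that $\mathsf C_w$ is proportional to $\sigma_w$. Theorem 4 gives only a polynomial relation, and it degrades with the number of holders. Third, we have left the discussion unrestricted. The least number of transmissions needed for a key that survives leakage, which is the counterpart of the problem studied in [1], is still to be determined.

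## References

[1] T. A. Courtade and T. R. Halford, "Coded cooperative data exchange for a secret key," arXiv:1407.0333, 2014.

[2] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, 2004.

[3] C. Chan and L. Zheng, "Mutual dependence for secret key agreement," in *Proc. CISS*, 2010.

[4] S. Nitinawarat and P. Narayan, "Perfect omniscience, perfect secrecy, and Steiner tree packing," *IEEE Trans. Inf. Theory*, vol. 56, no. 12, 2010.

[5] C. Chan, "Secret key agreement for hypergraphical sources with limited total discussion," arXiv:1910.01894, 2019.

[6] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Lab. Tech. J.*, vol. 63, 1984.

[7] N. Cai and R. W. Yeung, "Secure network coding on a wiretap network," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, 2011.

[8] M. Parter and E. Yogev, "Low congestion cycle covers and their applications," in *Proc. SODA*, 2019.

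[9] Y. Ando, E. Chen, G. Kato, T. Tsurumaru, D. Zhang, and D. Zvada, "Key relay and secure network coding: One-shot equivalence and separation on undirected networks," arXiv:2611.16776, 2026.

[10] R. Sayyari and M. Langberg, "Secure (multiple) key-cast over networks: Multiple eavesdropping nodes," arXiv:2605.12209, 2026.

[11] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," *J. London Math. Soc.*, vol. 36, 1961.

[12] W. T. Tutte, "On the problem of decomposing a graph into $n$ connected factors," *J. London Math. Soc.*, vol. 36, 1961.

[13] P. Wollan, "The structure of graphs not admitting a fixed immersion," *J. Combin. Theory Ser. B*, vol. 110, 2015.

[14] R. E. Gomory and T. C. Hu, "Multi-terminal network flows," *J. SIAM*, vol. 9, 1961.

[15] A. A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals, Part I," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

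[16] Y. P. Aneja, R. Chandrasekaran, and K. P. K. Nair, "Maximizing residual flow under an arc destruction," *Networks*, vol. 38, 2001.

[17] T. M. Chan, "Backwards analysis of the Karger–Klein–Tarjan algorithm for minimum spanning trees," *Inform. Process. Lett.*, vol. 67, 1998.

[18] R. Blom, "An optimal class of symmetric key generation systems," in *Proc. EUROCRYPT*, 1984.
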